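# Smoothness, Dimension, and the Information Gaps of Maximum-Entropy Projections on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested maximum-entropy projections split the KL divergence of a spherical law from uniformity into gaps $I_1,I_2,\ldots$, one for each harmonic degree. We study what the late gaps say about the law, in fixed dimension. Classical rates assume a bounded log-density. We prove that $\sum_L L^{2s}I_L$ is at most a constant times the squared $H^s$ seminorm of $\sqrt p$, for every density $p$ and every $0<s<5/2$. This fails for every $s\ge5/2$. For doubling laws the reverse inequality also holds. Next, mix an exact-dimensional law of codimension $\beta$ with a fixed fraction $\epsilon$ of the uniform law. The sum of the first $L$ gaps is then asymptotically between $\beta$ and $\beta(1+\lfloor\beta\rfloor/2)$ times $(1-\epsilon)\log L$. Doubling laws attain the lower end, and densities on closed smooth submanifolds attain the upper end. Finally, for i.i.d. samples with deterministic weights, a penalized choice of order adapts to unknown $s<5/2$ up to a logarithmic factor.

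## 1 INTRODUCTION

Let $P$ be a probability measure on $S^{d-1}$, $d\ge2$, and let $\sigma$ be the uniform law. Among densities that share the harmonic moments of $P$ through degree $L$, let $p_L$ have the largest entropy. You and Cho (2026) summarize $P$ by
$$D_L=\mathrm{KL}(p_L\sigma\,\|\,\sigma),\qquad I_L=D_L-D_{L-1}.$$
They call the gap sequence the geometric information decomposition (GID). They identify the first two gaps with mean direction and quadratic anisotropy. They read later gaps as finer angular structure, and they leave the choice of $L$ open.

Both the interpretation and the choice of $L$ depend on how much information lies beyond level $L$. The standard estimate compares KL divergence with an $L^2$ distance between log-densities. It needs the density to be bounded above and away from zero. Clusters, girdles, and laws with empty regions either violate this assumption or satisfy it with very poor constants. These are the laws that GID is meant to describe.

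We remove the assumption. The relevant quantity is the smoothness of $\sqrt p$. For $0<s<5/2$, we prove
$$\sum_{L\ge1}L^{2s}I_L(P)\ \asymp\ \sum_{L\ge1}L^{2s}\,\|\mathrm{proj}_L\sqrt p\|_2^2, \tag{1}$$
where $\mathrm{proj}_L$ projects onto the degree-$L$ harmonics. The left side is bounded by a multiple of the right side for every density. The opposite bound holds for doubling laws, which may have zeros and poles. Thus the gaps, although defined by a nonlinear optimization, behave like squared Fourier coefficients.

**Contributions.** Our main result is a Jackson inequality for maximum-entropy projection that holds for every density (Theorem 1). Together with a converse for doubling laws, it gives (1) (Theorem 2). The threshold $5/2$ is exact (Theorem 3). For singular laws we relate the growth of $D_L$ to dimension, either under doubling or after uniform shrinkage (Theorems 4 and 5). Theorem 6 applies the Jackson inequality to order selection with deterministic weights. All constants may depend on $d$.

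## 2 RELATED WORK

**Rates for maximum entropy.** Borwein and Lewis (1991) proved convergence of best entropy estimates for finite-entropy densities. Barron and Sheu (1991) obtained the KL rate $L^{-2s}$ for bounded log-densities with $s$ square-integrable derivatives. Recent likelihood analysis on manifolds also works with bounded log-densities (Klopp and Noskov, 2026). Alghamdi and Calmon (2021) express entropy as a limit of different moment functionals. We know of no earlier rate for maximum-entropy projection that covers arbitrary smooth densities with zeros.

**Functional inequalities and sum rules.** The spherical logarithmic Sobolev inequality bounds $\sum_LI_L$ by Fisher information (Mueller and Weissler, 1982). Hang and Wang (2022) improve Sobolev constants when low moments vanish. Our inequality places no condition on the moments. For Burg entropy on the circle, the strong Szegő theorem equates a weighted sum of entropy increments with an $H^{1/2}$ seminorm (Simon, 2005). Relation (1) is a counterpart for Shannon entropy, up to constants.

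**Singular laws.** Maximum entropy can resolve sparse objects below the nominal resolution (Donoho et al., 1992; Gamboa and Gassiat, 1996). Budišić and Putinar (2014) study it numerically for singular measures. Theorem 5 quantifies how this super-resolution separates the growth of $D_L$ from the information dimension of Rényi (1959).

**Tools.** We use localized kernels (Narcowich et al., 2006; Dai and Xu, 2013) and the gradient inequality of Glaeser (1963). Our threshold resembles the threshold $3/2$ for $u\mapsto|u|$ on $H^s$ (Bourdaud and Meyer, 1991). Maximal functions for polynomials under doubling weights follow Mastroianni and Totik (2000) and Dai (2006). The covering argument in Theorem 5 is Vitushkin's (Yomdin and Comte, 2004). The oracle inequality in Theorem 6 uses the method of Barron and Cover (1991).

## 3 SETUP

Put $m=d-1$. Let $B(x,r)$ be the closed geodesic ball. Let $\Pi_L$ be the polynomials of degree at most $L$ on the sphere, including constants. Unmarked integrals and norms use $\sigma$.

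The dual form of the deficit is
$$D_L(P)=\sup_{f\in\Pi_L}\Big\{\int f\,dP-\int e^f+1\Big\}. \tag{2}$$
If $P$ has a density or full support, its moments are interior to the moment body. The supremum is then attained at $f=\log p_L$ (You and Cho, 2026).

The same supremum over all continuous $f$ equals $D_\infty(P):=\mathrm{KL}(P\,\|\,\sigma)$. Polynomials are dense, so $D_L\uparrow D_\infty$. Write $\Phi(a,b)=a\log(a/b)-a+b$. For $P=p\sigma$, the information beyond level $L$ is
$$T_L(P):=\sum_{\ell>L}I_\ell(P)=\mathrm{KL}(P\,\|\,p_L\sigma)=\inf_{f\in\Pi_L}\int\Phi(p,e^f). \tag{3}$$

We measure smoothness by
$$E_\ell(u)_\gamma=\inf_{g\in\Pi_\ell}\|u-g\|_\gamma,\qquad |u|_s^2=\sum_{\ell\ge1}\ell^{2s}\|\mathrm{proj}_\ell u\|_2^2 .$$

A law is *doubling* if $P(B(x,2r))\le C_P\,P(B(x,r))$ for every $x\in S^{d-1}$ and $r>0$. Such a law has full support but may be singular. Densities proportional to $|x_1|^\zeta$ with $\zeta>-1$ are doubling.

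Following You and Cho, we write $P_\epsilon=(1-\epsilon)P+\epsilon\sigma$ for uniform shrinkage.

## 4 INFORMATION GAPS AND SMOOTHNESS

### 4.1 An inequality for every density

The first theorem bounds the omitted information by linear approximation errors of a power of the density.

**Theorem 1 (Jackson inequality for entropy).** *Let $1\le\gamma\le2$ and $0<b<2\gamma+1$. For every law $P=p\sigma$ and every $L\ge0$,*
$$T_L(P)\le C\sum_{\ell\ge0}\min\Big\{1,\frac{\ell+1}{L+1}\Big\}^{b}\ \frac{E_\ell(p^{1/\gamma})_\gamma^\gamma}{\ell+1}. \tag{4}$$
*The constant depends only on $d$, $\gamma$, and $b$.*

The density may be unbounded and may vanish on any set. In particular, $\log p$ need not be integrable.

### 4.2 Equivalence and saturation

**Theorem 2 (Gaps and Sobolev norms).**

*(a) Let $0<s<5/2$. Every law $P=p\sigma$ satisfies*
$$\sum_{L\ge1}L^{2s}I_L(P)\le C(d,s)\,|\sqrt p|_s^2 .$$

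*(b) Let $s>0$ and let $P$ be doubling. If $\sum_LL^{2s}I_L(P)<\infty$, then $P$ has a density $p$, and*
$$|\sqrt p|_s^2\le C(d,s,C_P)\sum_{L\ge1}L^{2s}I_L(P).$$

At $s=1$, part (a) gives
$$\sum_{L\ge1}L(L+d-2)\,I_L(P)\le C(d)\int|\nabla\sqrt p|^2. \tag{5}$$
Up to the constant, this is the logarithmic Sobolev inequality with each gap multiplied by its Laplace eigenvalue. Finite Fisher information therefore implies $T_L=o(L^{-2})$. A doubling law has finite Fisher information exactly when the left side of (5) is finite.

Part (b) needs some restriction on $P$. A von Mises-Fisher law with concentration $\kappa\to\infty$ has one nonzero gap, of order $\log\kappa$. Its squared seminorm has order $\kappa^s$.

The next theorem shows that the ranges above reflect a limit of the method of maximum entropy itself.

**Theorem 3 (Saturation).**

*(a) If $p\propto|x_1|^\zeta$ with $\zeta>0$, then $\sum_LL^{\zeta+1}I_L=\infty$. Consequently, (4) fails for every $b>2\gamma+1$, and Theorem 2(a) fails for every $s\ge5/2$.*

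*(b) Let $0<s<3$, and let $B$ be sufficiently large in terms of $d$ and $s$. Over densities in the Hölder ball of radius $B$,*
$$\sup_{\|p\|_{C^s}\le B}T_L(p\sigma)\asymp L^{-s},\qquad L\ge1 .$$

For the polynomial density $p\propto x_1^2$, the bound $T_L=O(L^{-b})$ holds for every $b<3$ and for no $b>3$. For $p\propto x_1^4$, the critical exponent is $5$. A slowly decaying profile can therefore come from a zero of a perfectly smooth density.

## 5 INFORMATION GAPS AND DIMENSION

For a singular law, the gaps are not summable. Their partial sums can be compared with the entropy deficit at angular scale $r$,
$$\mathcal E_r(P)=\int\log\frac{P(B(x,r))}{\sigma(B(x,r))}\,dP(x).$$

**Theorem 4 (Resolution of level $L$).** *If $P$ is doubling, then for every $L\ge1$,*
$$|D_L(P)-\mathcal E_{1/L}(P)|\le C(d,C_P).$$

Without doubling, level $L$ can see scales much finer than $1/L$. Call $P$ *exact-dimensional* with dimension $\alpha$ if $\log P(B(x,r))/\log r\to\alpha$ as $r\to0$, for $P$-almost every $x$. Its codimension is $\beta=m-\alpha$. The moments of such a law may lie on the boundary of the moment body, so we use shrinkage.

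**Theorem 5 (Growth exponents).** *Let $P$ be exact-dimensional with codimension $\beta$. Fix $0<\epsilon<1$, and put*
$$\Delta_L=\frac{D_L(P_\epsilon)}{(1-\epsilon)\log L}.$$

*(a) We have $\beta\le\liminf\Delta_L\le\limsup\Delta_L\le\beta(1+\lfloor\beta\rfloor/2)$.*

*(b) If $P$ is carried by a closed $C^\infty$ submanifold of codimension $k$, then $\liminf\Delta_L\ge\beta(1+k/2)$. Finite sets are allowed, with $k=m$.*

*(c) If $P$ is doubling, then $\Delta_L\to\beta$.*

*For every $\beta\in[0,m)$, both bounds in (a) are attained.*

For $\beta<1$, the growth exponent is always the codimension. For $1\le\beta<m$, it also depends on the geometry of the support. On $S^2$, a density on a smooth closed curve gives exponent $3/2$. A doubling law of the same exact dimension gives exponent $1$. A finite set gives exponent $4$.

## 6 ESTIMATION THEORY

Let $X_1,\ldots,X_n$ be i.i.d. from $P=p\sigma$. Let $\widehat P=\sum_iw_i\delta_{X_i}$, with deterministic weights $w_i\ge0$ summing to one. Put $N=1/\max_iw_i$, assume $N\ge3$, and take $\epsilon=1/N$. Define
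$$\widehat V=\max_{0\le L\le N}\big\{D_L(\widehat P_\epsilon)-\mathrm{pen}(L)\big\},\qquad \mathrm{pen}(L)=\lambda\,\dim(\Pi_L)\,\frac{\log N}{N}.$$
Let $\widehat p$ be the projection of $\widehat P_\epsilon$ at the smallest maximizing level.

**Theorem 6 (Order selection).** *There is $\lambda_0(d)$ such that the following holds for $\lambda\ge\lambda_0$. If $D_\infty(P)<\infty$, then both*
$$\mathbb E\big\|\sqrt{\widehat p}-\sqrt p\big\|_2^2\qquad\text{and}\qquad\mathbb E\Big|\widehat V-\sum_iw_i\log p(X_i)\Big|$$
*are at most*
$$\min_{0\le L\le N}\big\{D_\infty(P)-D_L(P_\epsilon)+\mathrm{pen}(L)\big\}+C/N .$$
*If $|\sqrt p|_s\le B$ with $0<s<5/2$, this is at most $C(d,s,B,\lambda)(\log N/N)^{2s/(2s+m)}$. If also $s>m/2$ and the weights are equal, then*
$$\sqrt n\,\{\widehat V-D_\infty(P)\}\Rightarrow\mathcal N\big(0,\mathrm{Var}_P\log p(X)\big).$$

The rule uses neither $s$ nor a lower bound on $p$. With equal weights, its density rate is the classical nonparametric rate up to the logarithm. The conditions for the normal limit require $d\le5$.

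## 7 DISCUSSION

For doubling laws, the gap profile measures Sobolev smoothness below $5/2$ and information dimension. For general densities, smoothness still forces the gaps to decay. Two effects separate GID from a linear harmonic expansion. Zeros limit the rate of decay, and thin smooth supports are resolved below scale $1/L$.

Several questions remain. We have not tracked the dependence on $d$, or settled (4) at $b=2\gamma+1$. Theorem 5 gives only a range for a general law with $\beta\ge1$. Theorem 6 does not cover weights that depend on the observations.

## A PROOFS

### A.1 Kernels and elementary inequalities

Fix a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $j\ge0$, put
$$K_j=\sum_\ell\varphi(\ell/2^j)\,\mathrm{proj}_\ell,\qquad h=2^{-j},\qquad\Theta_j(x,y)=1+\mathrm{dist}(x,y)/h .$$
The operator $K_j$ maps into $\Pi_{2^j-1}$ and fixes polynomials of degree at most $2^{j-1}$. Its kernel depends only on distance. For all $k,M\ge0$,
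$$|\nabla_x^kK_j(x,y)|\le C_{k,M}\,h^{-m-k}\,\Theta_j(x,y)^{-M}. \tag{6}$$
See Narcowich et al. (2006) and Dai and Xu (2013, Section 2.6). We also use the classical Jackson bound $E_L(f)_\infty\le C_s(L+1)^{-s}\|f\|_{C^s}$ for $s>0$ (Dai and Xu, 2013).

Fix $A>m$, and define
$$W_jg(x)=h^{-m}\!\int|g(y)|\,\Theta_j(x,y)^{-A}d\sigma(y),\qquad M_jg(x)=\sup_y|g(y)|\,\Theta_j(x,y)^{-A}.$$
The operators $K_j$ and $W_j$ are bounded on each $L^\gamma$, uniformly in $j$. Since $\Theta_j(x,z)\le\Theta_j(x,y)\Theta_j(y,z)$, both $W_jg$ and $M_jg$ change by a factor of at most $\Theta_j(x,y)^A$ between $x$ and $y$. In particular, $M_jM_jg=M_jg$. For $g\in\Pi_{2^j}$, the identity $g=K_{j+1}g$ gives
$$h^k|\nabla^kg|\le C_k\min\{W_jg,\,M_jg\},\qquad k\ge0. \tag{7}$$

Suppose $0\le F\le\Lambda$ and $r^2|\nabla^2F|\le\Lambda$ on $B(y,r)$. Taylor's formula, with a step of length $r\sqrt{F(y)/\Lambda}$ against the gradient, gives Glaeser's inequality
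$$r|\nabla F(y)|\le2\sqrt{\Lambda F(y)}. \tag{8}$$

Finally, write $T^{(j)}=T_{2^j-1}$. Exchanging sums gives, for $b>0$,
$$\sum_{L\ge1}L^bI_L\asymp\sum_{j\ge0}2^{bj}\,T^{(j)}. \tag{9}$$

### A.2 Proof of Theorem 1

Put $u=p^{1/\gamma}$ and $u_j=K_ju$. We may assume that $u$ is not constant. The approximant will be a smoothed logarithm of the local size of $u_j$. It is accurate except where $u_j$ is small relative to its derivatives. Nonnegativity of $u$ makes that exceptional set thin.

**Step 1: local size.** Define the positive function
$$e_j=\sum_{i=0}^j8^{\,i-j}\,W_i(u-u_i).$$
Apply (7) to the differences $u_i-u_{i-1}$, and recall that $u_0$ is constant. For $i>j$, also apply (6) to $u_i-u_j=K_i(u-u_j)$. This gives
$$h^3|\nabla^ku_j|\le Ce_j\quad(k=1,2,3),\qquad 2^{-ik}|\nabla^k(u_i-u_j)|\le C2^{(i-j)m}e_j\quad(k=0,1,2). \tag{10}$$
Put $t_k=h^k|\nabla^ku_j|$ for $k=0,1,2$, and $t_3=e_j$. Define
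$$a=\max_{0\le k\le3}t_k,\qquad\rho=\max_{1\le k\le3}(t_k/a)^{1/k}\le1,\qquad G_j=a\rho^3 .$$
Write $\Theta=\Theta_j(x,y)$ and $A_1=A+3$. We have $e_j(y)\le\Theta^Ae_j(x)$. Integrating the third-derivative bound in (10) along a minimizing geodesic gives
$$t_k(y)\le C\Theta^{A_1}a(x)\rho(x)^k\quad(k=1,2,3),\qquad|u_j(y)-u_j(x)|\le C\Theta^{A_1}a(x)\rho(x). \tag{11}$$
This has two consequences. First, $g=\log a$ satisfies $|g(x)-g(y)|\le C+A_1\log\Theta$. Second, there is a constant $\rho_0\in(0,1)$ such that $\Theta^{A_1}\rho(x)\le\rho_0$ implies $a=|u_j|\ge a(x)/2$ on a neighborhood of the geodesic from $x$ to $y$.

**Step 2: the approximant.** We claim that
$$|K_jg-g|\le C\rho^3. \tag{12}$$
The first consequence and (6) give $|K_jg-g|\le C$. This proves (12) where $\rho>\rho_0$.

Now let $\rho=\rho(x)\le\rho_0$. Let $R(y)$ be the remainder of the second-order Taylor expansion of $g$ at $x$, in normal coordinates.

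If $\Theta^{A_1}\rho\le\rho_0$, then $g=\log|u_j|$ along the geodesic. By (10) and (11), its third derivative there is at most $Ch^{-3}\Theta^{3A_1}\rho^3$. Otherwise, $|R(y)|\le C\Theta^2\le C\Theta^{3A_1+2}\rho^3$. In both cases $|R(y)|\le C\Theta^{3A_1+3}\rho^3$, so $|K_jR(x)|\le C\rho^3$.

The linear Taylor term integrates to zero by symmetry. The quadratic term contributes
$$\frac{\Delta g(x)}{2m}\int K_j(x,y)\,\mathrm{dist}(x,y)^2\,d\sigma(y).$$
The integral is $O(h^4)$. Indeed, $\mathrm{dist}^2=2(1-x^\top y)+O(\mathrm{dist}^4)$, and $K_j$ fixes $\Pi_1$ for $j\ge1$. The case $j=0$ is trivial. By (10),
$$h^4|\Delta g|\le Ch^4\big(|\nabla^2u_j|/a+|\nabla u_j|^2/a^2\big)\le Ce_j/a\le C\rho^3 .$$
This proves (12).

Put $v=\exp(K_jg)$ and $f=\gamma K_jg\in\Pi_{2^j-1}$. Then $v\asymp a$ and $|v-a|\le CG_j$. At each point either $a=|u_j|$ or $\rho=1$, so $a-|u_j|\le G_j$. Since $u\ge0$,
$$|u-v|\le|u-u_j|+CG_j .$$
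For later use, note that $\max f-\min f\le C(j+1)$.

**Step 3: passage to entropy.** By (10), $|u_i|\le C_12^{(i-j)m}a$ for all $i\ge j$. Because $\gamma\le2$ and $v\asymp a$,
$$\Phi(u^\gamma,v^\gamma)\le C|u-v|^\gamma+Cu^\gamma\log_+\frac{u}{2C_1a}.$$
If $u>2C_12^{(i-j)m}a$, then $u\le2|u-u_i|$. The number of such $i\ge j$ is at least $\log_+\{u/(2C_1a)\}/(m\log2)$. Hence the last term is at most $C\sum_{i\ge j}|u-u_i|^\gamma$. We obtain
$$\int\Phi(p,e^f)\le C\|G_j\|_\gamma^\gamma+C\sum_{i\ge j}\|u-u_i\|_\gamma^\gamma. \tag{13}$$

**Step 4: contraction across scales.** Write $G_j=\Gamma(t_0,t_1,t_2,t_3)$, where
$$\Gamma(t)=\max_{1\le k\le3}\,t_k^{3/k}\big(\max_it_i\big)^{1-3/k},\qquad\Gamma(0)=0 .$$
This function is homogeneous of degree one and Lipschitz on $[0,\infty)^4$. It is at most $\max(t_1,t_2,t_3)$.

Fix an integer $\nu\ge1$. Put $\theta=2^{-\nu}$ and $\widetilde G=\Gamma(t_0,\theta t_1,\theta^2t_2,0)$. The Lipschitz property and (10) give
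$$G_{j+\nu}\le\widetilde G+C_\nu(e_j+e_{j+\nu}).$$
We claim that for every $x$,
$$\frac1{\sigma(B(x,h))}\int_{B(x,h)}\widetilde G^\gamma\le C\nu\,\theta^{2\gamma+1}G_j(x)^\gamma+C_\nu\,e_j(x)^\gamma, \tag{14}$$
where $C$ does not depend on $\nu$. Let $\eta=\eta(\nu)\in(0,1)$ be small. There are three cases.

*Case 1: $\rho(x)\le2^{-A_1}\rho_0$.* On $B(x,h)$, (11) gives $t_0\ge a(x)/2$ and $t_k\le Ca(x)\rho(x)^k$. Thus $\widetilde G\le C\theta^3G_j(x)$. This suffices because $3\gamma\ge2\gamma+1$.

*Case 2: $e_j(x)\ge\eta\,a(x)$.* On $B(x,h)$, we have $\widetilde G\le Ca(x)\le Ce_j(x)/\eta$.

*Case 3: neither condition holds.* By homogeneity, take $a(x)=1$. Then $G_j(x)$ is bounded below independently of $\nu$. Let $Q(z)$ be the quadratic Taylor polynomial of $u_j(\exp_xhz)$. It satisfies
$$\max\{|Q(0)|,|\nabla Q(0)|,|\nabla^2Q|\}=1,\qquad|u_j(\exp_xhz)-Q(z)|\le C\eta\quad(|z|\le2).$$
Since $u\ge0$ and $W_j(u-u_j)(x)\le\eta$, the negative part of $Q$ has integral at most $C\eta$ over $|z|\le2$. The polynomial $Q$ is $C$-Lipschitz there, so $Q\ge-C\eta^{1/(m+1)}$.

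Choose $\eta$ so that $u_j\ge-\theta^2$ on $B(x,2h)$ and the Taylor error is at most $\theta^2/2$. Apply (8) to $u_j+\theta^2$. On $B(x,h)$, we get $t_1\le C(t_0+\theta^2)^{1/2}$ and $t_2\le C$.

If $t_0\le\theta^2$, then $\widetilde G\le C\theta^2$. Otherwise, $\widetilde G\le C\theta^3t_0^{-1/2}$. In both cases,
$$\widetilde G\le C\theta^3(|Q|+\theta^2)^{-1/2}.$$
A quadratic normalized as $Q$ is satisfies $|\{|z|\le1:|Q(z)|\le\tau^2\}|\le C\tau$ for every $\tau>0$ (Brudnyi and Ganzburg, 1973). Summing over dyadic values of $\tau$ bounds the left side of (14) by
$$C\theta^{3\gamma}\sum_{i=0}^\nu2^{i(\gamma-1)}\le C\nu\,\theta^{2\gamma+1}.$$
This proves (14).

**Step 5: iteration.** Fix $b'\in(b,2\gamma+1)$. Integrate (14) in $x$, and choose $\nu$ large. Then
$$\|G_{j+\nu}\|_\gamma^\gamma\le2^{-b'\nu}\|G_j\|_\gamma^\gamma+C\big(\|e_j\|_\gamma^\gamma+\|e_{j+\nu}\|_\gamma^\gamma\big).$$
For $j<\nu$, (10) gives $G_j\le Ce_j$. Therefore
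$$\|G_j\|_\gamma^\gamma\le C\sum_{i\le j}2^{b'(i-j)}\|e_i\|_\gamma^\gamma .$$
Since $b<3\gamma$, Hölder's inequality gives $\|e_j\|_\gamma^\gamma\le C\sum_{i\le j}2^{b(i-j)}\|u-u_i\|_\gamma^\gamma$. Combining these bounds with (3) and (13),
$$T^{(j)}\le\int\Phi(p,e^f)\le C\sum_{i\ge0}\min\{1,2^{b(i-j)}\}\,\|u-u_i\|_\gamma^\gamma. \tag{15}$$
Finally, $\|u-u_i\|_\gamma\le CE_{\lfloor2^{i-1}\rfloor}(u)_\gamma$. Monotonicity of $T_L$ and $E_\ell$ turns (15) into (4). ∎

### A.3 Polynomials under a doubling law

Let $P$ be doubling, and take $A>\max(m,\log_2C_P)$. In statements about doubling laws, constants may depend on $C_P$. Summing over dyadic annuli gives
$$\int\Theta_j(x,y)^{-A}\,dP(x)\le C\,P(B(y,h)).$$

Put $g_j(x)=\log\{P(B(x,h))/\sigma(B(x,h))\}$ and $\bar g_j=K_jg_j$. Doubling gives $|g_j(x)-g_j(y)|\le C+C\log\Theta_j(x,y)$. By (6),
$$|\bar g_j-g_j|\le C,\qquad h^k|\nabla^k\bar g_j|\le C_k\quad(k\ge1). \tag{16}$$

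Let $\phi\in\Pi_{2^j}$. By (7), its oscillation on $B(y,\kappa h)$ is at most $C\kappa M_j\phi(y)$ for $\kappa\le1$. Fix $\kappa$ so that $C\kappa\le1/2$. Put $B_y=B(y,\kappa h)$ and $\underline\phi(y)=\min_{B_y}|\phi|$. Then $|\phi|\le\underline\phi+M_j\phi/2$. Applying $M_j$ gives
$$M_j\phi\le2M_j\underline\phi. \tag{17}$$

For any finite measure $\Lambda$, doubling gives
$$\frac{\Lambda(B_y)}{P(B_y)}\,\Theta_j(x,y)^{-A}\le C\int\frac{\Theta_j(x,z)^{-A}}{P(B(z,h))}\,d\Lambda(z).$$
Take the supremum in $y$ and integrate in $x$. This yields
$$\int M_j\Big[y\mapsto\frac{\Lambda(B_y)}{P(B_y)}\Big]\,dP\le C\,\Lambda(S^{d-1}). \tag{18}$$

Now suppose $P=p\sigma$. For continuous $f$, put
$$z_{j,f}(y)=\log\Big\{\int_{B_y}e^f\Big/P(B_y)\Big\}.$$
With $z=z_{j,f}(y)$, the log-sum inequality gives $P(B_y)(e^z-1-z)\le\int_{B_y}\Phi(p,e^f)$. Also $\min(1,t|z|)^2\le Ct(e^z-1-z)$ for $0\le t\le1$. Hence (18) implies
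$$\int\min(1,M_jz_{j,f})^2\,dP\le C\int\Phi(p,e^f). \tag{19}$$

### A.4 Proof of Theorem 2

**Part (a).** Take $\gamma=2$ and $2s<b<5$. By (9) and (15),
$$\sum_LL^{2s}I_L\le C\sum_i2^{2si}\|u-u_i\|_2^2\le C\sum_i2^{2si}\sum_{\ell>2^{i-1}}\|\mathrm{proj}_\ell u\|_2^2\le C|u|_s^2 .$$

**Part (b).** The hypothesis gives $D_\infty<\infty$, so $P=p\sigma$. Put $u=\sqrt p$ and $f_j=\log p_{2^j-1}$. Then $f_0=0$ and $\int\Phi(p,e^{f_j})=T^{(j)}$.

Fix an integer $r>s$. Let $X$ generate rotations in one coordinate plane. Define
$$\omega_j(x)=\min\Big\{1,\ \max_{1\le k\le r}\ \max_{B(x,h)}\big(h^k|X^kf_j|\big)^{1/k}\Big\},\qquad\Omega_j=\int\omega_j^{2r}\,dP .$$

We first bound $\Omega_j$. Put $\phi=f_j-\bar g_j$. By (16), $\int_{B_y}e^{\bar g_j}\asymp P(B_y)$. The mean value theorem for integrals then gives $\underline\phi\le|z_{j,f_j}|+C$. By (17) and (19), there is $C_2$ such that
$$P(M_j\phi>C_2)\le CT^{(j)}.$$
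If $M_j\phi(x)\le C_2$, then (7) and (16) give $h^k|X^kf_j|\le C$ on $B(x,h)$, for $1\le k\le r$. Hence $h^k|X^kf_j|\le C\omega_j(x)^k$ there, even when $\omega_j(x)=1$.

Next let $\nu\ge1$ and $\psi=f_{j+\nu}-f_j$. At level $j+\nu$, the mean value theorem gives
$$\underline\psi\le|z_{j+\nu,f_{j+\nu}}|+|z_{j+\nu,f_j}| .$$
Thus $\int\min(1,M_{j+\nu}\psi)^2\,dP\le CT^{(j)}$. Applying (7) to $\psi$ gives
$$\omega_{j+\nu}\le C2^{-\nu}\omega_j+C\min(1,M_{j+\nu}\psi)^{1/r}+\mathbf 1\{M_j\phi>C_2\}.$$
Therefore $\Omega_{j+\nu}\le C2^{-2r\nu}\Omega_j+CT^{(j)}$, with $C$ independent of $\nu$. Since $\Omega_0=0$, this also gives $\Omega_j\le CT^{(0)}$ for the initial levels. For $0<b<2r$, iteration with a large fixed $\nu$ yields
$$\sum_j2^{bj}\Omega_j\le C\sum_j2^{bj}T^{(j)}. \tag{20}$$

We now pass to differences of $u$. Let $R=\exp(hX/r)$, acting on points and, by composition, on functions. Put $v=e^{f_j/2}$, so $\|u-v\|_2^2\le T^{(j)}$. If $\omega_j(x)<1$, the chain rule gives $h^k|X^kv|\le Cv(x)\omega_j(x)^k$ along the orbit from $x$ to $R^rx$. For such $x$ and $1\le k\le r$,
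$$|(R-I)^ku(x)|\le C\sum_{i=0}^k|u-v|(R^ix)+C\omega_j(x)^ku(x). \tag{21}$$
The set $\{\omega_j=1\}$ is a union of balls of radius $h$. By doubling and the Vitali covering lemma, its $h$-neighborhood has mass at most $CP(\omega_j=1)\le C\Omega_j$. This bounds the integral of $|(R-I)^ru|^2$ over that set. Consequently,
$$\|(R-I)^ru\|_2^2\le C(T^{(j)}+\Omega_j).$$

Let $Y$ be a unit-norm harmonic of degree $\ell\in(2^{j-1},2^j]$. On this harmonic space, $X$ is skew-adjoint with spectrum in $i[-\ell,\ell]$. The spectral theorem and Jensen's inequality give
$$\|(R-I)^rY\|_2\ge ch^r\|X^rY\|_2\ge c\,(h\|XY\|_2)^r .$$
Summing over coordinate planes, $\sum_X\|XY\|_2^2=\ell(\ell+d-2)\ge\ell^2$. Thus the right side is bounded below for at least one plane. Rotations preserve each harmonic space, so
$$\sum_{2^{j-1}<\ell\le2^j}\|\mathrm{proj}_\ell u\|_2^2\le C\sum_X\|(R-I)^ru\|_2^2 .$$
Multiply by $2^{2sj}$ and sum. Equations (20) and (9), with $b=2s$, finish the proof. ∎

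### A.5 Proof of Theorem 3

**Part (a).** The law is doubling and $D_\infty<\infty$. Use the notation of Section A.4, with $2r>\zeta+1$. Choose the rotation so that $(Rx)_1=x_1\cos(h/r)+x_2\sin(h/r)$.

For small $c>0$, we have $u(Rx)\ge2u(x)$ on
$$E_j=\{0\le x_1\le ch,\ x_2\ge1/2\}.$$
Apply (21) with $k=1$. At each point of $E_j$, either $\omega_j$ exceeds a fixed positive constant, or $u(x)\le C\{|u-v|(x)+|u-v|(Rx)\}$. Hence
$$c'h^{\zeta+1}\le P(E_j)\le C(T^{(j)}+\Omega_j).$$
Multiply by $2^{(\zeta+1)j}$ and sum. By (20) and (9), $\sum_LL^{\zeta+1}I_L=\infty$.

Take $\zeta=2\gamma$, so that $p^{1/\gamma}\in\Pi_2$. If (4) held for some $b>2\gamma+1$, then $T_L=O(L^{-b})$, contradicting the divergence. For $\zeta=4$, every seminorm $|\sqrt p|_s$ is finite. Thus Theorem 2(a) fails for $s\ge5/2$.

**Part (b).** For the upper bound, use (4) with $\gamma=1$ and $s<b<3$, together with the classical Jackson bound.

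For the lower bound, fix a nonzero smooth $\chi\ge0$ supported in $\{x_1>1/2\}$. Put
$$p\propto\chi+\omega^{-s}\{2+\cos(\omega x_1)\},\qquad\omega=100L .$$
These densities are uniformly bounded in $C^s$. Along a meridian from $e_1$ to $-e_1$, any $f\in\Pi_L$ is a trigonometric polynomial. It is constant or has at most $2L$ critical points.

Therefore $e^{f/2}$ is monotone on at least $c\omega$ of the intervals $2\pi k\le\omega x_1\le2\pi(k+1)$ within $|x_1|\le1/2$. On $[0,2\pi]$, the function $\sqrt{2+\cos t}$ has positive $L^2$ distance from the monotone functions. Each such interval therefore contributes at least $c\omega^{-s-1}$ to the integral of $(\sqrt p-e^{f/2})^2$ along the meridian. Integrating over meridians gives $T_L\ge c\omega^{-s}$. ∎

### A.6 Proof of Theorem 4

Choose $j\ge1$ with $2^{j-1}\le L<2^j$. By doubling, $\mathcal E_h$, $\mathcal E_{2h}$, and $\mathcal E_{1/L}$ differ by $O(1)$.

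For the lower bound, use $f=\bar g_{j-1}$ in (2). Fubini's theorem gives $\int e^{g_{j-1}}=1$. Hence (16) yields $D_L\ge\mathcal E_{2h}-C$.

For the upper bound, put $\phi=\log p_L-\bar g_j$. Then $D_L=\mathcal E_h+\int\phi\,dP+O(1)$. Apply (17), and then (18) with $d\Lambda=|\phi|\,dP$. This gives
$$\int M_j\phi\,dP\le C\int|\phi|\,dP .$$
For $\kappa'\le\kappa$, use the oscillation bound on $B(y,\kappa'h)$, the inequality $t_+\le e^t$, and (16). They give
$$\phi_+(y)\le C_{\kappa'}\frac{\int_{B_y}p_L}{P(B_y)}+C\kappa'M_j\phi(y).$$
By (18), the first term has bounded $P$-integral. Choose $\kappa'$ so small that $\int\phi_+\,dP\le C+\frac12\int|\phi|\,dP$. Then
$$\int\phi\,dP=2\int\phi_+\,dP-\int|\phi|\,dP\le2C .$$
This proves the upper bound. ∎

### A.7 Two estimates for singular laws

**Size of a shrunken fit.** Let $P$ be any law and $L\ge1$. Let $f$ be the log-density of the level-$L$ projection of $P_\epsilon$. Put $\mu=\max f$ and $F=\mu-f\ge0$. Then
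$$\mu\le C\log(2L/\epsilon),\qquad\int F\le\mu/\epsilon,\qquad|\nabla^kF|\le C_kL^{m+k}\mu/\epsilon\quad(k\ge0). \tag{22}$$
The second bound follows from $\int f\,dP_\epsilon=D_L(P_\epsilon)\ge0$. The third then follows from (7). For the first, suppose $\mu\ge1$. Then $f\ge\mu-1$ on a ball of radius $c\epsilon/(\mu L^{m+1})$. Comparison with $\int e^f=1$ bounds $\mu$.

**Covering a polynomial superlevel set.** Let $Z=\{z\in\mathbb R^m:|z|\le1,\ Q(z)\ge0\}$, where $Q$ is a polynomial. Let $Z^\xi$ be the $\xi$-neighborhood of $Z$. For $0<\delta,\xi\le1$ and an integer $0\le l\le m$, the set $Z$ is covered by at most
$$C\big(\delta^{1-l}+\delta^{-m}\xi^{\,l-m}|Z^\xi|\big) \tag{23}$$
cubes of side $\delta$. Here $C$ depends only on $m$ and $\deg Q$.

To prove this, shift a grid of side $\delta$ uniformly at random. For each closed cube meeting $Z$, choose a face of least dimension that meets $Z$. The face may be the cube itself. Its relative boundary misses $Z$. Its relative interior therefore contains a connected component of the intersection of $Z$ with its affine span.

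Each such intersection has at most $C$ components (Milnor, 1964). Each component is assigned to at most $2^m$ cubes. Among grid flats that fix the coordinates in a set $J$, the expected number meeting $Z$ is $\delta^{-|J|}|\pi_JZ|$. Here $\pi_J$ is coordinate projection, and a point has zero-dimensional volume one.

For $|J|<l$, use $|\pi_JZ|\le C$. For $|J|\ge l$, Fubini's theorem gives $|\pi_JZ|\le C\xi^{|J|-m}|Z^\xi|\le C\xi^{\,l-m}|Z^\xi|$. Summing over $J$ proves (23).

### A.8 Proof of Theorem 5

By Egorov's theorem, there are compact sets $E$, of mass arbitrarily close to one, on which
$$P(B(x,r))=r^{\alpha+o(1)}$$
uniformly as $r\to0$. An $r$-separated subset of $E$ has at most $r^{-\alpha+o(1)}$ points. Below, $\tau>0$ is small and fixed. Constants may depend on $\tau$ and $\epsilon$.

**Lower bounds.** We prove (b). The lower bound in (a) is the case $k=0$, with the whole sphere as the submanifold. We may assume $\beta>0$, and we take $E$ inside the submanifold.

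Fix $0<t<\beta(1+k/2)$. Put $r=L^{-1+\tau}$ and $\xi=r^{\beta/2-\tau}$. Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $E$, supported within distance $r$ of $E$, and satisfying $|\nabla^i\chi|\le C_ir^{-i}$. Let $\psi$ be a smooth function equal to the squared distance from the submanifold near it. Define
$$f=\chi\,\big\{t\log L-\psi/(r\xi)^2\big\}.$$
Then $\int f\,dP\ge P(E)\,t\log L$. The support of $\chi$ has $\sigma$-measure at most $r^{\beta+o(1)}$, and $f\ge-C\xi^{-2}$. Thus $\int f\ge-o(1)$.

The set $\{f>0\}$ lies within distance $r\xi\sqrt{t\log L}$ of the submanifold and within distance $r$ of $E$. Its measure is at most $r^{\beta+o(1)}\xi^k$. For small $\tau$ and large $L$,
$$\int e^f\le1+L^tr^{\beta+o(1)}\xi^k\le2 .$$
Finally, $\|f\|_{C^i}\le C_iL^{m+3}r^{-i}$. The classical Jackson bound with large $i$ gives $E_L(f)_\infty\to0$. Use the approximating polynomial in (2). This gives $\liminf\Delta_L\ge P(E)\,t$, which proves (b).

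**Upper bound.** Let $f$ and $F$ be as in (22). Fix $t>\beta(1+\lfloor\beta\rfloor/2)$, and put $Y=E\cap\{f\ge t\log L\}$. Jensen's inequality gives $\int f\le0$. Since $\max f\le C\log L$,
$$\Delta_L\le t+C\{P(Y)+P(E^c)\},$$
where $C$ does not depend on $E$. It suffices to show that $P(Y)\to0$.

Put $r=L^{-1-\tau}$, $\delta=r^\tau$, and $\xi=r^{\beta/2+\tau}$. Let $\{x_i\}$ be a maximal $r$-separated subset of $Y$. Choose $j$ with $2^{j-1}\le L<2^j$. The function $W_jF$ varies by a bounded factor on each $B(x_i,3r)$. Hence
$$r^m\sum_iW_jF(x_i)\le C\int W_jF\le C\log L .$$
Discard the indices with $W_jF(x_i)>r^{-\beta-\tau}$. There are at most $Cr^{-\alpha+\tau}\log L$ of them. Their balls $B(x_i,r)$ have total mass $o(1)$.

For a remaining index, (7) bounds $F$ and $r^2|\nabla^2F|$ by $Cr^{-\beta-\tau}$ on $B(x_i,3r)$. By (8), $\sqrt F$ changes by at most $Cr^{\tau/2}$ over distance $r\xi$ inside $B(x_i,2r)$.

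By (22), a Taylor polynomial $Q_i$ approximates $f(\exp_{x_i}rz)$ within $1$ on $|z|\le1$, for large $L$. Its degree depends only on $m$ and $\tau$. Put
$$Z_i=\{|z|\le1:\ Q_i(z)\ge t\log L-1\}.$$
The image of $Z_i$ contains $Y\cap B(x_i,r)$. On that image, $f\ge t\log L-2$ and $F\le C\log L$. The bound on $\sqrt F$ then gives $f\ge t\log L-3$ on the image of $Z_i^\xi$, for large $L$. These images have bounded overlap, and $\int e^f=1$. Therefore
$$r^m\sum_i|Z_i^\xi|\le CL^{-t}.$$

Apply (23) with $l=\lceil\alpha\rceil$, so that $m-l=\lfloor\beta\rfloor$. The part of $Y$ corresponding to one cube has mass at most $(\delta r)^{\alpha+o(1)}$. Summing over cubes and indices gives
$$P(Y)\le o(1)+r^{o(1)}\Big\{\delta^{\,\alpha+1-\lceil\alpha\rceil}+(\delta r)^{-\beta}\,\xi^{-\lfloor\beta\rfloor}L^{-t}\Big\}.$$
The first exponent is positive. The second term in braces equals $L^{\beta(1+\lfloor\beta\rfloor/2)-t+O(\tau)}$. Thus $P(Y)\to0$ for small $\tau$. This proves (a).

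**Part (c).** The law $P_\epsilon$ is doubling. Put $\pi_r(x)=P(B(x,r))/\sigma(B(x,r))$. Then
$$\mathcal E_r(P_\epsilon)=\int\log\{(1-\epsilon)\pi_r+\epsilon\}\,dP_\epsilon .$$
The integral of this logarithm against $\sigma$ lies in $[\log\epsilon,0]$. Its integral against $P$ is $\{\beta+o(1)\}\log(1/r)$, by dominated convergence. Theorem 4 gives $\Delta_L\to\beta$.

**Attainment.** Give independent ternary digits the probabilities $(t,1-2t,t)$, with $0<t\le1/3$. Place the $m$-fold product of the resulting law on each face of $[0,1]^d$, and project radially from the center to the sphere.

Adjacent triadic cubes of equal size have comparable mass, so the normalized law is doubling. By the law of large numbers it is exact-dimensional. Its dimension takes every value in $(0,m]$ as $t$ varies. By (c), it attains the lower bound in (a).

The same construction on a great subsphere of dimension $\lceil\alpha\rceil$ attains the upper bound, by (b). ∎

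### A.9 Proof of Theorem 6

By (22), every fitted log-density with $L\le N$ has supremum norm at most $N^C$. The log-densities in $\Pi_L$ with this bound contain a uniform $1/N$-net $\mathcal F_L$ with
$$\log|\mathcal F_L|\le C\dim(\Pi_L)\log N .$$
Choose $\lambda_0$ so that $\sum_L|\mathcal F_L|e^{-N\mathrm{pen}(L)/2}\le1$.

Put $S=\sum_iw_i\log p(X_i)$ and $H(f)=\|e^{f/2}-\sqrt p\|_2^2$. Since $Nw_i\le1$, independence and Jensen's inequality give, for each fixed log-density $f$,
$$\mathbb E\exp\Big\{\frac N2\Big(\int f\,d\widehat P-S\Big)\Big\}\le\{1-H(f)/2\}^N\le e^{-NH(f)/2}.$$
Consequently,
$$\Sigma=\sum_{L\le N}\sum_{f\in\mathcal F_L}\exp\Big\{\frac N2\Big(\int f\,d\widehat P-S+H(f)-\mathrm{pen}(L)\Big)\Big\}$$
has expectation at most one.

Let $\widehat f=\log\widehat p$. Its deficit $\int\widehat f\,d\widehat P_\epsilon$ is nonnegative, and $\int\widehat f\le0$. The deficit is therefore at most $\int\widehat f\,d\widehat P$. Replacing $\widehat f$ by its nearest net point gives
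$$\widehat V-S+H(\widehat f)\le Z:=\frac2N\log_+\Sigma+\frac CN,\qquad\mathbb EZ\le\frac CN .$$
Let $\mathcal R$ be the minimum in the theorem. By (2), $D_L$ is convex, so $\mathbb ED_L(\widehat P_\epsilon)\ge D_L(P_\epsilon)$. Hence $\mathbb E(\widehat V-S)\ge-\mathcal R$. It follows that
$$\mathbb EH(\widehat f)\le\mathcal R+\mathbb EZ,\qquad\mathbb E|\widehat V-S|\le\mathcal R+2\,\mathbb EZ .$$

Now suppose $|\sqrt p|_s\le B$ with $0<s<5/2$. Take $L=2^j-1$, and use the polynomial $f$ from (15), with $\gamma=2$ and $2s<b<5$. It satisfies $\int\Phi(p,e^f)\le CB^22^{-2sj}$. Its oscillation is at most $C(j+1)$. Substituting it in (2) for $P_\epsilon$ gives
$$D_\infty(P)-D_L(P_\epsilon)\le CB^22^{-2sj}+C(j+1)/N .$$
Since $\dim\Pi_L\le C2^{jm}$, the choice $2^j\asymp(N/\log N)^{1/(2s+m)}$ gives the stated rate.

With equal weights and $s>m/2$, this rate is $o(n^{-1/2})$. Sobolev embedding makes $p$ bounded, so $\mathrm{Var}_P\log p(X)<\infty$. The central limit theorem for $S$ completes the proof. ∎
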